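# Ghost Peaks in the Competitive Bi-Langmuir Model of Preparative Liquid Chromatography

Claude

*Autonomous unpublished manuscript*

**Abstract.** When adsorption isotherms are fitted to a chromatogram, the signal is often pictured as a Gaussian mixture with one peak per solute. Near a constant feed, the means of this mixture are proportional to the eigenvalues of a Jacobian matrix. We ask whether these eigenvalues are real for the competitive bi-Langmuir isotherm. With three or more solutes they need not be, and we find the exact supremum of their arguments for every choice of saturation capacities. When they are not real, a disturbance of the feed that is exponentially small in the Péclet number $P$ produces, in the full nonlinear model, at least a constant times $\sqrt P$ peaks of fixed height. We determine the critical size of the disturbance up to a constant factor. Explicit examples and a restriction on the prior that limits the amplification are given.

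## 1. Introduction

In liquid chromatography, dissolved substances travel through a packed column and compete for binding sites. The *adsorption isotherm* describes this competition. It is commonly estimated by matching the solution of a convection–diffusion system to the signal at the outlet.

Su, Yao, Li and Zhang (2022) treat this inverse problem for the bi-Langmuir isotherm by Bayesian sampling, with all isotherm parameters free. Their algorithms are guided by a resemblance between chromatograms and Gaussian mixtures, and they take two solutes "without loss of generality". We ask whether the resemblance survives the addition of a third solute. In general it does not. The failure is governed by one number $\Delta$, the spread across solutes of the log-ratio of the two saturation capacities. For $m$ solutes, the supremum $\theta^*$ of the arguments of the characteristic speeds satisfies
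$$\tan\theta^*=\cot\frac{\pi}{n}\,\tanh\frac{\Delta}{2n},\qquad n=\min(m,4).$$

Earlier work shows that the speeds are real for the one-site Langmuir isotherm (Rhee, Aris and Amundson 1970) and for thermodynamically consistent, stable equilibria (Kvaalen, Neel and Tondeur 1985). The splitting of a small pulse into $m$ peaks is then classical (Helfferich and Klein 1970). Unequal capacities are known to be thermodynamically inconsistent (LeVan and Vermeulen 1981), but with one site or two solutes the speeds remain real. Complex speeds are known for isotherms with a negative, "anti-Langmuir" affinity (Mazzotti 2006; Tsikkou 2015). We have found no account of them for the ordinary bi-Langmuir isotherm, whose parameters are all positive.

Our upper bound rests on the cycle inequality for Markov generators conjectured by Barato and Seifert (2017) and proved by Ohga, Ito and Kolchinsky (2023). The amplification is a convective instability (Huerre and Monkewitz 1990), and the passage from linear to nonlinear growth follows a familiar principle (see Grenier 2000). Our contributions are the reduction of the isotherm to a Markov chain, the sharpness of the bound for all capacities, and the nonlinear results on the chromatogram.

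Section 2 sets up the model and Section 3 states the results. Section 4 works out two examples, Section 5 considers the column of Su et al., and Section 6 concludes. The proofs are in the supplementary material at the end.

## 2. Modeling of multicomponent chromatography

In this section we recall the column model, introduce the quantities behind the mixture picture, and explain why three solutes differ from two.

### 2.1. Mathematical background

There are $m\ge2$ solutes, with concentrations $C=(C_1,\dots,C_m)$, and two types of site. The isotherm is
$$q_i(C)=\sum_{j=1}^2\frac{a_{ji}C_i}{N_j(C)},\qquad N_j(C)=1+\sum_l b_{jl}C_l,$$
where $\xi=(a_{ji},b_{ji})$ has positive entries. Put $W(C)=C+Fq(C)$, where $F>0$ is the phase ratio.

Let $u$ be the velocity and $D_a$ the dispersion coefficient. We measure length in units of $D_a/u$ and time in units of $D_a/u^2$. The column length and the dead time then both equal the Péclet number $P$, which is twice the number of plates. The mass balance with Danckwerts conditions is
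$$\partial_tW(C)+C_x=C_{xx},\quad (C-C_x)(0,t)=h(t),\quad C_x(P,t)=0,\quad C(\cdot,0)=g.\tag{1}$$
A *solution* is a continuous $C\ge0$ on $[0,P]\times[0,\infty)$ such that $\int_0^tC$ is $C^2$ in $x$ and (1) holds after integration in time. The chromatogram is $R(t)=\sum_iC_i(P,t)$.

The *saturation capacities*, their ratios and their *mismatch* are
$$Q_{ji}=\frac{a_{ji}}{b_{ji}},\qquad r_i=\frac{Q_{2i}}{Q_{1i}},\qquad \Delta=\log\frac{\max_ir_i}{\min_ir_i}.$$

### 2.2. A mixture description

Fix a feed $c\in(0,\infty)^m$. Then $g=h=c$ gives the flat signal $R_0=\sum_ic_i$. Let $J=DW(c)$. The characteristic speeds at $c$ are $1/\mu$, where $\mu$ runs over the eigenvalues of $J$. Write $\Pi_\mu$ for the spectral projections, and define
$$\alpha_\mu=\mathbf 1^T\Pi_\mu c,\qquad \theta=\max_\mu|\arg\mu|,\qquad \gamma=\frac{1-\cos\theta}{2}.$$
When $\theta=0$, the numbers $\alpha_\mu$ and $\mu P$ will be the signed weights and the means of a Gaussian mixture.

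We say that $R$ has *$M$ peaks of height $\eta$* if there are times $t_0<\dots<t_{2M}$ with $R\le R_0-\eta$ at the even-indexed times and $R\ge R_0+\eta$ at the odd-indexed ones.

### 2.3. Difficulties with three solutes

Let $s_{ji}=b_{ji}c_i/N_j(c)$ be the share of site $j$ held by solute $i$, and put
$$w_{ij}=Fa_{ji}/N_j(c)=FQ_{ji}s_{ji}/c_i .$$
Differentiation gives $\operatorname{diag}(c)^{-1}J\operatorname{diag}(c)=I+L$, where
$$(Lz)_i=\sum_jw_{ij}\Big(z_i-\sum_ls_{jl}z_l\Big).\tag{2}$$
Thus $-L$ generates a Markov chain. From solute $i$ it jumps to site $j$ at rate $w_{ij}$. It then passes at once to solute $l$ with probability $s_{jl}$, or is killed with probability $1/N_j$. A chain on two states is reversible, whereas a chain on three states can circulate.

## 3. Main results

In this section we first determine the largest angle and then describe its effect on the chromatogram. Different parts use different subsets of the following assumptions.

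* **(A.1)** The eigenvalues of $J$ are simple, and every $\alpha_\mu$ is nonzero.
* **(A.2)** $\theta>0$.
* **(A.3)** For some $\kappa_0>0$, we have $v^TDW(C)v\ge\kappa_0|v|^2$ for all $C\ge0$ and $v\in\mathbb R^m$.

Assumption A.1 says that the feed excites every mode and the detector sees it, and it holds generically. Neither A.1 nor A.2 depends on $F$. Assumption A.3 is needed only to load an empty column. It holds for small $F$, because
$$|\partial_lq_i(C)|\le\sum_ja_{ji}(1+b_{jl}/b_{ji})\qquad(C\ge0).\tag{3}$$

### 3.1. The largest angle

**Theorem 3.1.** *Fix $F$ and the capacities $Q$. Let $n=\min(m,4)$ and $\chi=\cot(\pi/n)\tanh(\Delta/(2n))$.*

*(i) For all affinities $b$ and feeds $c$, every eigenvalue has $\operatorname{Re}\mu\ge1$, and $\tan\theta\le\chi$.*

*(ii) The supremum of $\tan\theta$ over $(b,c)$ equals $\chi$, even when restricted to pairs satisfying A.1.*

*(iii) If $m\ge3$ and $\Delta>0$, some $(\xi,c)$ with capacities $Q$ has a neighborhood on which A.1–A.3 all hold.*

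So the speeds are real for all affinities and feeds exactly when $m=2$ or $Q$ has rank one. Over all capacities, the supremum of $\theta$ is $\pi/6$ for three solutes and $\pi/4$ for any larger number.

### 3.2. The number of peaks

Let $\psi=\mathbf 1_{[0,1]}$, and let $\varphi(t;\nu,\sigma^2)$ be the normal density. In parts (i) and (ii) the column starts in equilibrium and the feed is briefly strengthened: $g=c$ and $h=(1+\varepsilon\psi)c$. Each part includes existence and uniqueness of the solution, for large $P$ in part (i).

**Theorem 3.2.**

*(i) Suppose that A.1 holds and $\theta=0$. If $P\to\infty$ and $0<\varepsilon=o(P^{-3/2})$, then, uniformly in $t$,*
$$R(t)=R_0+\varepsilon\sum_\mu\alpha_\mu\,\varphi(t;\mu P,2\mu^2P)+o(\varepsilon P^{-1/2}).$$

*(ii) Suppose that A.1 and A.2 hold. There are $\delta_0,k_0,P_0>0$ with the following property. If $P\ge P_0$, $0<\delta\le\delta_0$ and*
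$$\varepsilon=\delta\sqrt P\,e^{-\gamma P},$$
*then $\sup_t|R-R_0|\le\delta/k_0$, and $R$ has at least $\frac{\sin\theta}{2\pi}\sqrt P-3$ peaks of height $k_0\delta$.*

*(iii) Suppose that A.1–A.3 hold. There is $K_0$ such that the following holds for $g=0$ and $h(t)=(1+\varepsilon\psi(t-K_0P))c$. For $\varepsilon$ as in (ii), with $\delta$ fixed and $P$ large, the same lower bound holds for the peaks after time $K_0P$. For $\varepsilon=0$, we have $R-R_0=O(e^{-P/2})$ after that time.*

*(iv) Suppose that $m=3$ and that A.1 and A.2 hold. Fix $P$, and let $F$ be sufficiently small. For $g=0$ and $h=c\,\mathbf 1_{[0,T]}$, the number of local maxima of $R$ tends to infinity with $T$.*

Part (i) is the classical mixture picture. Part (ii) shows that $\sqrt Pe^{-\gamma P}$ is the exact order at which the pulse becomes visible once that picture fails. Part (iii) reaches the same situation from an empty column in a bounded number of dead times. Part (iv) needs only one rectangular injection.

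A nonzero linear combination of $M$ normal densities with distinct variances has at most $2(M-1)$ zeros (Kalai, Moitra and Valiant 2010). By perturbation, this bounds its sign changes for arbitrary variances. Hence approximating $R-R_0$ in part (ii) uniformly within $k_0\delta/2$ requires at least a constant times $\sqrt P$ Gaussian components.

## 4. Examples

We take $m=3$, $c=(10,10,10)$, and the values $F=0.7806$ and $P=18000$ of the 9000-plate column of Su et al. By the *gain* we mean the largest factor by which a linearized mode amplifies a sinusoidal input. Section S2 shows that it is within a factor $3$ of $e^{\gamma P}$ for all $P\ge2$.

### 4.1. Case 1

Let $a_1=(5,8,26)$, $a_2=(10,4,1)$, $b_1=(0.1,0.1,0.7)$ and $b_2=(0.4,0.4,0.1)$. Then $e^\Delta=4$ and
$$Dq(c)=\frac{3}{100}\begin{pmatrix}35&-15&-15\\-8&32&-20\\-10&-10&29\end{pmatrix}.$$
The integer matrix has characteristic polynomial $z^3-96z^2+2593z-13000$, with roots near $6.45$ and $44.77\pm3.25\mathrm i$. This gives $\gamma P\approx6.2$.

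### 4.2. Case 2

Let $a_1=(3,10,23)$, $a_2=(11,2,2)$, $b_1=(0.3,0.1,0.5)$ and $b_2=(0.2,0.6,0.1)$. Then $e^\Delta=165$ and
$$Dq(c)=\frac1{100}\begin{pmatrix}109&-69&-26\\-34&98&-52\\-73&-35&133\end{pmatrix}.$$
The integer matrix has eigenvalues $16$ and $162\pm\mathrm i\sqrt{721}$. This gives $\gamma P\approx38.3$, so the gain exceeds $10^{16}$.

In both cases neither the row sums nor the column sums are constant. So $c$ is not a right eigenvector and $\mathbf 1$ is not a left eigenvector, which gives $\alpha_\mu\ne0$ for the complex pair. The real eigenvalue has positive left and right eigenvectors. Thus A.1 and A.2 hold.

## 5. Application to a 9000-plate column

The computations of Su et al. involve at most two solutes and are unaffected. Table 1 shows what Theorem 3.1 allows on the same column with more solutes.

**Table 1.** Supremum of $\gamma P$ over affinities and feeds, for $P=18000$.

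| $e^\Delta$ | 1 | 1.25 | 2 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| $m=3$ | 0 | 2.1 | 19.8 | 76.3 | 1206 |
| $m\ge4$ | 0 | 3.5 | 33.4 | 129.6 | 2636 |

The matrix $L$ depends only on $F$, the $a_{ji}$ and the products $b_{ji}c_i$. Therefore, for $m\ge3$ and any given feed, every prior on $\xi$ with full support gives positive probability to exponential gain.

Theorem 3.1 also supplies a remedy. Since $\gamma\le\frac14\tan^2\theta\le\Delta^2/256$, the restriction
$$\Delta\le16\sqrt{\Lambda/P}$$
guarantees $\gamma P\le\Lambda$ for all $m$ and all feeds. It is a system of linear inequalities in $\log a_{ji}$ and $\log b_{ji}$. For $m\ge4$, the constant $16$ is best possible as $P\to\infty$.

## 6. Conclusion

Restricting the bi-Langmuir model to two solutes does lose generality. With three, any mismatch of capacities permits complex speeds, and an exponentially small dosing error can then produce a long train of peaks. We regard these peaks as artifacts of an inconsistent isotherm, not as predictions about real columns.

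The results have two limitations. First, the peaks of fixed height are triggered by a pulse. For a plain rectangular injection we obtain arbitrarily many peaks only for small $F$, with no lower bound on their height. Second, our construction approaches the supremum in Theorem 3.1 along degenerate parameters. We have not examined how large $\theta$ is for isotherms fitted to laboratory data.

## Supplementary material

### S1. Proof of Theorem 3.1

The following lemma and its proof are those of Ohga, Ito and Kolchinsky (2023), adjusted to allow killing and instantaneous states.

**Lemma S1.** *Let $n\in\{3,4\}$. Let a finite connected graph carry rates $k_{uv}>0$ on both orientations of each edge. Suppose that every simple cycle has length $n$, and that the product of its rates in either direction is at most $e^\Delta$ times the reverse product. Let $d_u,e_u\ge0$, and let $z$ be a complex vector with $\sum_ue_u|z_u|^2>0$ and*
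$$\sum_vk_{uv}(z_u-z_v)+d_uz_u=\lambda e_uz_u\quad\text{for all }u.$$
*Then $\operatorname{Re}\lambda\ge0$ and $|\operatorname{Im}\lambda|\le\chi\operatorname{Re}\lambda$. If the graph has no cycle, $\lambda$ is real.*

*Proof.* Let $\pi$ be the stationary law of the rates, and put $f_{uv}=\pi_uk_{uv}$ and $E=\sum_u\pi_ue_u|z_u|^2$. Multiplying by $\pi_u\bar z_u$ and summing gives
$$E\operatorname{Re}\lambda\ge\tfrac12\sum_{u,v}f_{uv}|z_u-z_v|^2,\qquad E\operatorname{Im}\lambda=-\sum_{u,v}f_{uv}\operatorname{Im}(\bar z_uz_v).$$
The current $f_{uv}-f_{vu}$ has zero divergence. It is therefore a sum, with weights $\beta_\Gamma>0$, of simple cycles $\Gamma$ along which it is positive. If there are none, $\lambda$ is real.

On an edge $uv$ of such a cycle, put $\ell=|z_u-z_v|$ and $y=\log(f_{uv}/f_{vu})>0$. Then $f_{uv}+f_{vu}=(f_{uv}-f_{vu})\coth(y/2)$, and $\sum_\Gamma y\le\Delta$. Let $A_\Gamma$ be the signed area of the polygon $(z_u)_{u\in\Gamma}$. We obtain
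$$E\operatorname{Re}\lambda\ge\tfrac12\sum_\Gamma\beta_\Gamma\sum_{uv\in\Gamma}\ell^2\coth(y/2),\qquad E|\operatorname{Im}\lambda|\le2\sum_\Gamma\beta_\Gamma|A_\Gamma|.$$
Any closed $n$-gon, simple or not, satisfies the isoperimetric inequality $(\sum\ell)^2\ge4n\tan(\pi/n)|A_\Gamma|$. Together with Cauchy–Schwarz and the concavity of $\tanh$, this gives
$$\sum_{uv\in\Gamma}\ell^2\coth(y/2)\ge\frac{(\sum\ell)^2}{n\tanh(\Delta/(2n))}\ge\frac{4|A_\Gamma|}{\chi}.\qquad\square$$

**Part (i).** Let $Lz=\lambda z$ with $z\ne0$. Put $\tau_i=FQ_{1i}/c_i$. The row sums of $L$ are nonnegative, and
$$k_{il}:=-L_{il}=\tau_i(s_{1i}s_{1l}+r_is_{2i}s_{2l})\qquad(i\ne l).\tag{4}$$

For $m\le3$, apply the lemma to the complete graph on the solutes, with $e_i=1$. For $m=2$ there is no cycle. For $m=3$, (4) gives $k_{il}/k_{li}\le(\tau_i/\tau_l)\max(1,r_i/r_l)$. The product of these bounds around the triangle is $e^\Delta$.

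For $m\ge4$, add the two sites as vertices, with values $\sum_ls_{jl}z_l$. Use the rate $w_{ij}$ from solute $i$ to site $j$, and $s_{ji}$ in the reverse direction. By (2), the equation of the lemma holds with $(d,e)=(0,1)$ at solutes and $(d,e)=(1/N_j,0)$ at sites. This graph is $K_{m,2}$, so every simple cycle has length four. Its rate ratio is
$$\frac{s_{1i}w_{i2}s_{2l}w_{l1}}{s_{1l}w_{l2}s_{2i}w_{i1}}=\frac{r_i}{r_l}\le e^\Delta.$$
In every case $\mu=1+\lambda$ satisfies the claim.

**Part (ii).** Any $\tau_i>0$ and $s_{ji}>0$ with $\sum_is_{ji}<1$ can occur with the given $Q$. Indeed, take
$$c_i=FQ_{1i}/\tau_i,\qquad N_j=\Big(1-\sum_is_{ji}\Big)^{-1},\qquad b_{ji}=N_js_{ji}/c_i.$$
Multiplying all $\tau_i$ by a large constant makes $\arg(1+\lambda)$ approach $\arg\lambda$. By continuity of eigenvalues, it suffices to attain the ratio $\chi$ at a limit of the matrices $L$. We may therefore allow $s_{ji}\ge0$ and $\sum_is_{ji}=1$, in which case $L$ has zero row sums.

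Assume $m\ge3$ and $\Delta>0$, since otherwise $\chi=0$. Put $p=e^{\Delta/n}$, and choose solutes $A,B$ with $r_A=p^nr_B$. Choose another solute $H$, and a further one $H'$ if $n=4$. For small $\zeta>0$, let $\zeta'=p^2\zeta/r_A$ and set
$$(s_{1A},s_{1B},s_{1H})=(p\zeta,\ \zeta,\ 1-(1+p)\zeta),\qquad(\tau_A,\tau_B,\tau_H)=\Big(\frac1{p\zeta},\frac p\zeta,\frac1\zeta\Big).$$
If $n=3$, set $(s_{2A},s_{2B})=(\zeta',1-\zeta')$. If $n=4$, set
$$(s_{2A},s_{2B},s_{2H'})=(\zeta',\ p\zeta',\ 1-(1+p)\zeta'),\qquad\tau_{H'}=\frac1{r_{H'}\zeta'}.$$
All other shares are zero.

Let $\zeta\to0$ in (4). The rates along $H\to A\to B\to H$, or along $H\to A\to H'\to B\to H$, tend to $p$. The reverse rates tend to $1$, and all others tend to $0$. The limiting circulant block has the eigenvalue
$$(1+p)\Big(1-\cos\frac{2\pi}n\Big)+\mathrm i(p-1)\sin\frac{2\pi}n,$$
whose argument has tangent $\frac{p-1}{p+1}\cot\frac\pi n=\chi$.

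It remains to show that A.1 holds on a dense open set. It says that the discriminant of $J$ and the Hankel determinant $\det(\mathbf 1^TJ^{k+l}c)_{0\le k,l<m}$ are nonzero. Both are analytic in $(b,c)$. Choose $b$ so that the diagonal matrix $DW(0)$ has distinct entries, and take $c=t\mathbf 1$. As $t\to0$ the eigenvalues are simple and $\alpha_\mu/t\to1$. So neither function vanishes identically.

**Part (iii).** By (ii), some $(b,c)$ satisfies A.1 and A.2, which are open conditions. Replacing $(a,b,c)$ by $(ta,tb,c/t)$ preserves $Q$ and multiplies $Dq(c)$ by $t$, so it preserves both conditions. It also multiplies the bound (3) by $t$. For small $t$, A.3 therefore holds on a neighborhood. $\square$

### S2. Proof of Theorem 3.2(i) and (ii)

Here $P\ge2$, and $K,k$ denote positive constants depending only on $(\xi,F,c)$. By Theorem 3.1, $\theta<\pi/4$. We write $v(t)=\int e^{\mathrm i\omega t}\hat v(\omega)\,d\omega$, so that $\hat\psi(\omega)=(1-e^{-\mathrm i\omega})/(2\pi\mathrm i\omega)$.

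**Step 1: the growth rate.** For an eigenvalue $\mu=|\mu|e^{\mathrm i\phi}$, let $\rho=\sqrt{1+4\mathrm i\omega\mu}$ be the principal root. When $\operatorname{Im}\omega\le0$, the number $4\mathrm i\omega\mu$ lies in the sector $|\arg|\le3\pi/4$. Hence
$$\operatorname{Re}\rho\ge k(1+|\omega|)^{1/2}.\tag{5}$$
For real $\omega$, write $\rho=X+\mathrm iY$. The identity $\operatorname{Re}\{e^{-\mathrm i\phi}(\rho^2-1)\}=0$ reads
$$X^2/\cos^2\phi=1+(Y-X\tan\phi)^2.$$
So $X\ge\cos\phi$, with equality only at $\rho=e^{\mathrm i\phi}$, that is, at $\omega_\mu=\sin\phi/(2|\mu|)$. At that point $\rho'=2\mathrm i|\mu|$ and $\rho''=4|\mu|^2e^{-\mathrm i\phi}$. Together with (5), this gives
$$\operatorname{Re}\rho-\cos\phi\ge k\min\{|\omega-\omega_\mu|^2,\ |\omega-\omega_\mu|^{1/2}\}.\tag{6}$$

**Step 2: the Green function.** Put $\sigma=(1-\rho)/(1+\rho)$, so that $|\sigma|<1$. The Green function of $\mathrm i\omega\mu+\partial_x-\partial_x^2$ with homogeneous Danckwerts conditions is
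$$G_\mu(x,y)=e^{(x-y)/2-\rho|x-y|/2}\,\frac{(1-\sigma e^{-\rho\min(x,y)})(1-\sigma e^{-\rho(P-\max(x,y))})}{\rho\,(1-\sigma^2e^{-\rho P})}.$$
By (5), for $\operatorname{Im}\omega\le0$,
$$|G_\mu(x,y)|\le K|\rho|^{-1}e^{(x-y)/2-|x-y|\operatorname{Re}\rho/2}.\tag{7}$$
The function $G_\mu(\cdot,0)$ solves the homogeneous equation with inlet datum $1$, and
$$G_\mu(P,0)=\frac{(1-\sigma^2)\,e^{(1-\rho)P/2}}{1-\sigma^2e^{-\rho P}}.$$
We have $|1-\sigma^2|\le2$, and $1-\sigma^2=\sec^2(\phi/2)$ at $\omega_\mu$. So the gain $\max_\mu\sup_{\omega\in\mathbb R}|G_\mu(P,0)|$ is within a factor $3$ of $e^{\gamma P}$.

**Step 3: the linear response.** Define
$$\hat v_0(x,\omega)=\varepsilon\hat\psi(\omega)\sum_\mu G_\mu(x,0)\Pi_\mu c.$$
In the inversion integral at $x=P$, substitute $\omega=\omega_\mu+s/(|\mu|\sqrt P)$. For fixed $s$,
$$(1-\rho)P/2=(1-e^{\mathrm i\phi})P/2-\mathrm is\sqrt P-e^{-\mathrm i\phi}s^2+o(1).$$
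After removing the factor $e^{(1-\cos\phi)P/2}$, the integrand is dominated by $K\exp(-k\min\{s^2,|s|^{1/2}\})$, by (6). The time $t$ enters only through a factor of modulus one. Dominated convergence therefore gives, uniformly in $t$,
$$\mathbf 1^Tv_0(P,t)=\frac{\varepsilon}{\sqrt P}\sum_\mu\alpha_\mu e^{(1-\cos\phi)P/2}\{A_\mu\Phi_\mu(t)+o(1)\},\tag{8}$$
where
$$A_\mu=\frac{\sqrt\pi\,e^{\mathrm i\phi/2}\hat\psi(\omega_\mu)}{|\mu|\cos^2(\phi/2)},\qquad\Phi_\mu(t)=\exp\Big\{\mathrm i\omega_\mu t-\frac{\mathrm iP\sin\phi}2-\frac{e^{\mathrm i\phi}(t-|\mu|P)^2}{4|\mu|^2P}\Big\}.$$
Since $|\omega_\mu|<1/2$, we have $A_\mu\neq0$. For real $\mu$, the function $P^{-1/2}A_\mu\Phi_\mu(t)$ equals $\varphi(t;\mu P,2\mu^2P)$.

**Step 4: the nonlinear solution.** For $\beta\ge0$, let $\mathcal X_\beta$ be the Banach space of real functions $v(x,t)$ that vanish for $t<0$ and have $\hat v\in L^1(\mathbb R;C[0,P])$. Its norm is
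$$\|v\|_\beta=\int\max_x e^{\beta(P-x)}|\hat v(x,\omega)|\,d\omega.$$
We have $\sup|v|\le\|v\|_\beta\le\|v\|_{2\beta}$ and $\|vv'\|_{2\beta}\le\|v\|_\beta\|v'\|_\beta$. The remainder $\mathcal N(v)=W(c+v)-W(c)-Jv$ is a convergent power series starting in degree two. So on a ball of radius independent of $P$,
$$\|\mathcal N(v)-\mathcal N(v')\|_{2\beta}\le K(\|v\|_\beta+\|v'\|_\beta)\|v-v'\|_\beta.\tag{9}$$

We solve $v=v_0+\mathcal T\mathcal N(v)$, where
$$\widehat{\mathcal Tf}(x,\omega)=-\mathrm i\omega\sum_\mu\int_0^PG_\mu(x,y)\Pi_\mu\hat f(y,\omega)\,dy.$$
By (5) and (7), both $G_\mu(x,0)$ and, for $x\ne y$, $\omega G_\mu(x,y)$ are bounded and analytic in $\operatorname{Im}\omega<0$. Such multipliers preserve the Hardy spaces, so $v_0$ and $\mathcal Tf$ vanish for $t<0$. Pairing $\mu$ with $\bar\mu$ shows that they are real.

Take $\beta=3\gamma/4$. An exponential in $x$ is largest at an endpoint, and $|\hat\psi/\rho|$ is bounded and integrable. Thus (6) and (7) give
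$$\|v_0\|_\beta\le K\varepsilon\big(e^{\beta P}+P^{-1/2}e^{\gamma P}\big).$$

Suppose first that $\theta>0$. Then $\|v_0\|_\beta\le K\delta$. For real $\omega$ we have $0<1-4\beta<\cos\theta\le\operatorname{Re}\rho$, so
$$|\omega|\int_0^P|G_\mu(x,y)|e^{2\beta(y-x)}dy\le\frac{K|\omega|}{|\rho|\,(\operatorname{Re}\rho-1+4\beta)}\le K.$$
Hence $\mathcal T$ is bounded on $\mathcal X_{2\beta}$, uniformly in $P$. For small $\delta$, (9) and the contraction principle give a fixed point with
$$\|v\|_\beta\le K\delta,\qquad\|v-v_0\|_\beta\le K\delta^2.\tag{10}$$

Suppose next that $\theta=0$. Then $\beta=0$ and $\operatorname{Re}\rho\ge1$. The same integral expression is at most $KP$ for bounded $\omega$, and at most $K$ for large $\omega$. We obtain a fixed point with $\|v-v_0\|_0\le KP\varepsilon^2=o(\varepsilon P^{-1/2})$.

In both cases $\hat v$ satisfies $\mathrm i\omega(J\hat v+\widehat{\mathcal N(v)})+\hat v_x=\hat v_{xx}$ and the boundary conditions. Multiply by $(e^{\mathrm i\omega t}-1)/(\mathrm i\omega)$ and integrate in $\omega$. The integral converges in $C^2[0,P]$ and shows that $C=c+v$ solves (1). Uniqueness is proved in Section S3. Part (i) now follows from (8).

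**Step 5: counting peaks.** The upper bound in (ii) follows from (10). Fix $\mu$ with $\phi=\theta$, and put $B=2\alpha_\mu A_\mu\ne0$. Consider the window $|t-|\mu|P|\le|\mu|\sqrt P$. Any other eigenvalue with argument $\theta$ has a different modulus, so its $\Phi$ is $o(1)$ there. Terms with $|\phi|<\theta$ are exponentially smaller. Hence, on the window,
$$R(t)-R_0=\delta\{\operatorname{Re}(B\Phi_\mu(t))+O(\delta)+o(1)\}.$$
Choose $\delta_0$ and $P_0$ so that the errors inside the braces total at most $|B|/16$.

On the window, $|\Phi_\mu|\ge e^{-1/4}>3/4$. The phase of $B\Phi_\mu$ has derivative $\omega_\mu+O(P^{-1/2})$ and increases by $\sqrt P\sin\theta$ in total. Whenever it is within $\pi/3$ of $l\pi$, with $l\in\mathbb Z$,
$$(-1)^l(R-R_0)\ge\tfrac5{16}|B|\delta.\tag{11}$$
Count only those time intervals of this kind that lie wholly in the window. Each has length greater than $1$, and together they give at least $\frac{\sin\theta}{2\pi}\sqrt P-3$ peaks. Taking $k_0\le|B|/4$ small enough proves (ii). $\square$

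### S3. Uniqueness, and proof of Theorem 3.2(iii) and (iv)

Let $\mathcal A=\partial_x-\partial_x^2$ with homogeneous Danckwerts conditions. It is self-adjoint in $L^2((0,P),e^{-x}dx)$, whose inner product we now use. Its quadratic form is $\mathfrak a(v)=\int|v_x|^2e^{-x}dx+|v(0)|^2$ on $H^1$. Expanding $\int|v_x-v/2|^2e^{-x}dx\ge0$ gives
$$\mathfrak a(v)\ge\tfrac14\|v\|^2+\tfrac12e^{-P}|v(P)|^2.\tag{12}$$
Its eigenvalues are $\frac14\le\lambda_1<\lambda_2<\cdots$, and its first normalized eigenfunction $e_1$ is positive on $[0,P]$.

**Comparison and uniqueness.** Let $C,C'$ be solutions with the same $h$, and put $U=\mathcal A^{-1}(W(C)-W(C'))$. Then $U_t=-(C-C')$. For every constant symmetric matrix $S$,
$$\tfrac12\tfrac d{dt}\langle S\mathcal AU,U\rangle=-\langle S(W(C)-W(C')),\,C-C'\rangle.\tag{13}$$

By Lyapunov's theorem there is $S>0$ with $SJ+J^TS>0$. The right side of (13) is then nonpositive while both solutions lie in a small ball about $c$. Decreasing $\delta_0$ if necessary, the solution of Section S2 stays in the ball of half that radius. Any other solution with the same data agrees with it until leaving the ball, and hence never leaves. This proves uniqueness in (i) and (ii).

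Now assume A.3, and extend $W$ to $\mathbb R^m$ by $W(C)=C+Fq(C^+)$. In each orthant its Jacobian is the direct sum of an identity matrix and a principal submatrix of $DW(C^+)$. So the extension is Lipschitz and strongly monotone. In particular, for some $\kappa>0$,
$$(W(C)-W(C'))\cdot(C-C')\ge\kappa\max\{|W(C)-W(C')|^2,\ |C-C'|^2\}.\tag{14}$$
By (3), we may take $\kappa\to1$ as $F\to0$. With $S=I$, (13) gives
$$\mathfrak a(U(t))\le e^{-2\kappa\lambda_1t}\,\mathfrak a(U(0)),\tag{15}$$
which implies uniqueness.

**Existence under A.3.** On a time interval where $h$ is constant, put $v=C-h$, with initial value in $H^1$. Apply Galerkin's method to $\partial_tW(h+v)+\mathcal Av=0$, using the eigenfunctions of $\mathcal A$. The projected map $v\mapsto W(h+v)$ has a Lipschitz inverse, so the approximations exist. Writing $w=W(h+v)$, they satisfy, by (14),
$$-\tfrac12\tfrac d{dt}\mathfrak a(v)=\langle w_t,v_t\rangle\ge\kappa\max\{\|\mathcal Av\|^2,\|v_t\|^2\}.$$
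They are therefore bounded in $L^\infty_tH^1_x\cap H^1_tL^2_x$ on finite intervals. A subsequence converges uniformly, and the limit satisfies the integrated equation.

Since $W_i=C_i$ where $C_i<0$, testing with $\min(C_i,0)$ shows that $C\ge0$. The solution stays in $H^1$, so we can restart at each jump of $h$. For $g=0$ and $h\equiv c$, the energy inequality also gives
$$\mathfrak a(C(t)-c)\le|c|^2e^{-2\kappa\lambda_1t}.\tag{16}$$

**Part (iii).** Take $K_0=4/\kappa$. The claim for $\varepsilon=0$ follows from (12) and (16).

For $\varepsilon>0$, let $C'$ start from $c$ with the same $h$. It is the solution of part (ii), delayed by $K_0P$, and we write $R'$ for its chromatogram. We have $\mathfrak a(U(0))\le4|W(c)|^2$. By (12) and (15), for $t\ge K_0P$,
$$\Big|\int_t^{t+1}(R-R')\Big|=\big|\mathbf 1^T\{U(P,t)-U(P,t+1)\}\big|\le Ke^{-P/2}.$$
Apply this inside each interval on which $R'$ satisfies (11). For large $P$, each contains a time at which $(-1)^l(R-R_0)\ge|B|\delta/4$. This proves (iii).

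**Part (iv).** Here $P$ is fixed, and constants may depend on it. Take $F$ small enough for A.3. Up to time $T$ the solution agrees with the one for $h\equiv c$. It therefore suffices to show that, for the latter, $R-R_0$ takes both signs at arbitrarily large times.

Put $v=C-c$ and $U=\mathcal A^{-1}(W(C)-W(c))$. From $U_t=-v$ and $\mathcal AU=Jv+\mathcal N(v)$ we get
$$U_t+J^{-1}\mathcal AU=J^{-1}\mathcal N(v),\qquad U(0)=-W(c)\,\mathcal A^{-1}1.$$
By (16), $\|\mathcal N(v(t))\|_{H^1}\le KFe^{-2\kappa\lambda_1t}$, with $K$ independent of small $F$. The projections $\Pi_\mu$ do not depend on $F$, while $\mu\to1$ and $\kappa\to1$ as $F\to0$.

Fix $\nu$ with $\lambda_1<\nu<\min(\lambda_2,2\lambda_1)$. Apply Duhamel's formula along $e_1$ and on its orthogonal complement. For small $F$ this gives, in $H^1$,
$$U(t)=\sum_\mu e^{-\lambda_1t/\mu}z_\mu e_1+O(e^{-\nu t}),$$
where
$$z_\mu=\Pi_\mu\Big\{\langle U(0),e_1\rangle+\frac1\mu\int_0^\infty e^{\lambda_1s/\mu}\langle\mathcal N(v(s)),e_1\rangle\,ds\Big\}.$$
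Hence $\mathbf 1^Tz_\mu=-\lambda_1^{-1}\langle1,e_1\rangle\alpha_\mu+O(F)$, which is nonzero for small $F$.

The eigenvalues of $J$ are a real number $\mu_0$ and a nonreal pair $\mu,\bar\mu$. The off-diagonal entries of $J$ are negative, so the Perron–Frobenius theorem gives $\operatorname{Re}\mu>\mu_0$. Thus $\operatorname{Re}(1/\mu)<1/\mu_0\le1$, and the oscillating pair dominates as $t\to\infty$. It follows that
$$\int_t^\infty(R-R_0)\,ds=\mathbf 1^TU(P,t)$$
takes both signs at arbitrarily large times. So does $R-R_0$. $\square$
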